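\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Near-Independence of Swapped Observations in\\ Gossip Optimization of Pairwise Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip algorithms for pairwise objectives keep one auxiliary observation at each node and let neighbors swap them. Each observation follows a random walk, but the $n$ walks are coupled: they never share a node, and every move of one is a move of another. We ask how many independent walks they are worth. The answer is at least $n/4$, and $n/2$ under Poisson clocks, on every graph, at every horizon and for arbitrary functions of the whole trajectories. This takes the form of a H\"older-type inequality with optimal exponents, which extends the Carlen--Lieb--Loss inequality from uniform permutations to paths of the interchange process. In the same generality we prove Lindeberg's central limit theorem, with a nearly optimal rate. Neither result requires the walks to have mixed. We deduce that gossip dual averaging meets its convergence rate with probability $1-e^{-n}$ at the cost of a constant factor. We also locate, within a factor of two on every graph, the time at which all pairs of observations have been formed.
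\end{abstract}

\section{Introduction}
\label{sec:intro}

Ranking, metric learning and AUC maximization all lead to objectives of the form
\begin{equation}\label{eq:obj}
\bar f(\theta)=\frac1{n^2}\sum_{1\le i,j\le n}f(\theta;x_i,x_j).
\end{equation}
When the points $x_i$ sit on the nodes of a network, gossip averaging \citep{boyd} and distributed dual averaging \citep{daw} do not apply directly, since no node can evaluate a term with $i\ne j$.

Colin, Bellet, Salmon and Cl\'emen\c{c}on \citep{colin16} resolve this with a propagation step first used for estimation \citep{pelckmans,colin15}. Every node holds a second, auxiliary observation, and two nodes swap these whenever they communicate. The pairs formed in this way are not uniform, which leaves a bias term in their bound. The same authors later proved that this term vanishes at a rate set by the spectral gap, and bounded the mean and variance of the corresponding estimator \citep{colin26}.

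The bias is an average of $n$ contributions, one per travelling observation. Its mean can be understood by following one observation at a time. Its law depends on how they move together, and this suggests the question studied here:
\begin{center}
\emph{Are the $n$ auxiliary observations worth $n$ independent random walks?}
\end{center}
Two features stand in the way. First, each trajectory depends on all the random edges, and on a cycle two observations may collide again and again. Second, the dependence has no sign: observations compete for nodes, but they also move in pairs.

The swap dynamics is known in probability as the \emph{interchange process}. Its spectral gap and mixing time have been studied on general graphs \citep{clr,alonkozma,alon}, but such results say little before equilibrium. At equilibrium the positions form a uniform permutation $\sigma$. There one has Hoeffding's combinatorial central limit theorem \citep{hoeffding} and the inequality of Carlen, Lieb and Loss \citep{cll},
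\begin{equation}\label{eq:cll}
\bbE\prod_{j}g_j(\sigma(j))\le\prod_j\big(\bbE\, g_j(\sigma(j))^2\big)^{1/2},
\end{equation}
with refinements in \citep{bclm,bristiel}. Out of equilibrium, negative dependence gives concentration and normal limits for the number of marked particles in a set at one fixed time \citep{bbl,liggett}. That theory needs the marked particles to be indistinguishable, whereas a pairwise loss gives each observation its own function and follows it through time. For whole trajectories, the closest results that we know are a law of large numbers and large deviation estimates on the path graph \citep{rahman,kotowski}.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:cll} for arbitrary functions of the trajectories, on any graph and at any time. The exponent is $2$ under Poisson clocks and $4$ when one edge is drawn per iteration. Every Chernoff bound for independent walks therefore carries over, with its exponent divided by $2$ or $4$.
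\item We prove that sums of such functions obey Lindeberg's central limit theorem, with an error bound that involves neither the graph nor the horizon.
\item We give a high-probability rate for gossip dual averaging in which the confidence level enters through $\log(1/\delta)/n$. General bounds for optimization with Markovian samples \citep{dajj} pay $\log(1/\delta)$.
\end{itemize}

Section~\ref{sec:prelim} recalls the algorithm and states the problem. Section~\ref{sec:main} presents the two general results and Section~\ref{sec:appl} applies them. Section~\ref{sec:concl} concludes. Complete proofs are in the supplementary material.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and Notation}

The network is a connected undirected graph $\cG=([n],E)$ with $n\ge3$. It may be bipartite. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector and $G$ for a standard normal variable. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

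At iteration $t\ge1$ an edge $e(t)$ is drawn uniformly and independently from $E$. Let $\cF_t$ be generated by $e(1),\dots,e(t)$. Let $W(t)$ be the matrix that replaces the two coordinates in $e(t)$ by their average, and let $\lambda_2$ be the second largest eigenvalue of $W=\bbE W(t)$. The matrix $S=2W-I_n$ is the expectation of the matrix that swaps these coordinates. It is symmetric, stochastic, irreducible and aperiodic. We measure its mixing time by
\[
\tau=\max_{i\in[n]}\ \sum_{s\ge0}\ \sum_{k=1}^n\Big|S^s_{ik}-\frac1n\Big|.
\]
This is at most four times the usual total variation mixing time. It is of order $n$ on the complete graph and $n^3$ on the cycle. The term $s=0$ shows that $\tau\ge1$, and testing against an eigenvector shows that $1/(1-\lambda_2)\le2\tau$.

\subsection{Gossip Dual Averaging}
\label{sec:alg}

Each $f(\cdot;x,x')$ is convex and $L_f$-Lipschitz on $\bbR^d$, and $\nabla f$ denotes a fixed choice of subgradient. The regularizer $\psi\ge0$ is closed and convex with $\psi(0)=0$. The goal is to minimize $R_n=\bar f+\psi$, and $\theta^*$ is a minimizer. For a step size $\gamma>0$, put $\pi_t(z)=\prox_{t\gamma\psi}(\gamma z)$.

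In the synchronous algorithm of \citep{colin16}, node $k$ starts with $y_k(0)=x_k$ and $z_k(1)=\theta_k(1)=0$. At iteration $t$ the endpoints of $e(t)$ swap their auxiliary observations, which defines $y(t)$. Then
\begin{equation}\label{eq:alg}
\begin{gathered}
d_k(t)=\nabla f(\theta_k(t);x_k,y_k(t)),\qquad z(t+1)=W(t)z(t)-d(t),\\
\theta_k(t+1)=\pi_t(z_k(t+1)).
\end{gathered}
\end{equation}
Our sign convention is that $z$ accumulates negative gradients. Node $k$ returns $\bar\theta_k(T)=\frac1T\sum_{t=1}^T\theta_k(t)$.

\subsection{Problem Statement}

Call the travelling copy of $x_j$ \emph{token} $j$. Let $X_j(t)$ be its position after iteration $t$, so that $X_j(0)=j$, and let $X_j=(X_j(t))_{0\le t\le T}$ be its trajectory. Each $X_j$ is a Markov chain with transition matrix $S$. At iteration $t$ the network works with
\[
\hat f_t(\theta)=\frac1n\sum_{k=1}^nf(\theta;x_k,y_k(t))=\frac1n\sum_{j=1}^nf(\theta;x_{X_j(t)},x_j)
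\]
in place of $\bar f$. For fixed $\theta$, the accumulated bias $\sum_t(\hat f_t-\bar f)(\theta)$ is therefore of the form
\begin{equation}\label{eq:Y}
Y=\sum_{j=1}^nF_j,\qquad F_j\text{ a real function of }X_j.
\end{equation}
The same holds for each coordinate of its gradient. We want to compare an arbitrary sum \eqref{eq:Y} with a sum of independent variables that have the same individual laws.

\section{Joint Behavior of the Auxiliary Observations}
\label{sec:main}

Our arguments rest on one property of swapping. A set of tokens evolves autonomously, so the conditional expectation of a function of their trajectories depends only on their own past. This martingale can tell which edge was drawn only if the edge touches one of these tokens, and an edge touches only two tokens.

\subsection{Synchronous Setting}
\label{sec:sync}

In this subsection we allow a \emph{general schedule}: $e(1),\dots,e(T)$ are independent, with arbitrary laws on $E\cup\{\varnothing\}$, where $\varnothing$ means that nothing moves. This includes weighted and time-varying networks.

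\begin{theorem}\label{thm:holder}
Let $I_1,\dots,I_m\subseteq[n]$ and $c_1,\dots,c_m>0$ satisfy $\sum_{a:\,j\in I_a}c_a\le1/4$ for every $j\in[n]$. If $F_a\ge0$ is a function of $(X_j)_{j\in I_a}$ for each $a$, then
\[
\bbE\prod_{a=1}^mF_a^{c_a}\le\prod_{a=1}^m(\bbE F_a)^{c_a}.
\]
In particular, $\bbE\prod_jg_j(X_j)\le\prod_j\big(\bbE\,g_j(X_j)^4\big)^{1/4}$ for all $g_j\ge0$.
\end{theorem}

\begin{proof}[Sketch of proof]
We show that $\prod_a\bbE[F_a|\cF_t]^{c_a}$ is a supermartingale. This is an inequality about a single random edge. In its dual form, it says that the information about that edge held by the different sets, summed with weights $c_a$, is at most the total. One factor $2$ comes from the tokens that move, and the other from what the remaining tokens learn by staying put. See Appendix~\ref{app:holder}.
\end{proof}

The constant $1/4$ is optimal for general schedules. If $e(1)$ is uniform on two disjoint edges, each of four tokens determines it. Taking all four functions equal to the indicator of one outcome, with a common weight $c$, requires $1/2\le(1/2)^{4c}$.

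Theorem~\ref{thm:holder} has the shape of Finner's inequality \citep{finner}, which concerns functions of independent variables when each variable is read by few functions; see also \citep{readk}. Here every function reads every $e(t)$, so that inequality would only give the exponent $n$.

\begin{cor}\label{cor:transfer}
Let $Y$ be as in \eqref{eq:Y}. Let $J(x)=\sup_{\lambda\ge0}\{\lambda x-\sum_j\log\bbE e^{\lambda F_j}\}$ be the Chernoff exponent that $Y$ would have if the walks were independent. Then
\[
\bbP(Y\ge x)\le e^{-J(x)/4}\qquad\text{and}\qquad\Var Y\le4\sum_j\Var F_j .
\]
If each event $A_j$ depends only on $X_j$, and $N=\sum_j\bbP(A_j)$, then $1-e^{-N/4}\le\bbP(\bigcup_jA_j)\le N$.
\end{cor}

Thus, for Chernoff bounds on averages, the $n$ tokens are as good as $n/4$ independent walks. Such bounds do not determine the shape of the fluctuations. The next result shows that they are Gaussian.

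\begin{theorem}\label{thm:clt}
Let $Y$ be as in \eqref{eq:Y}, with $\bbE F_j=0$ and $\sum_j\bbE F_j^2\le1$. Put $\sigma^2=\Var Y$ and $m_p=(\sum_j\bbE|F_j|^p)^{1/p}$. For every $p\ge4$ and every $\varphi\in C^3(\bbR)$ with $|\varphi''|\le1$ and $|\varphi'''|\le1$,
\[
\big|\bbE\varphi(Y)-\bbE\varphi(\sigma G)\big|\le C_p\,(m_3^3+m_p).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The martingale $\bbE[Y|\cF_t]$ has small increments, so the issue is whether its predictable variation is nearly deterministic. That variation is $\sum_{j,k}V_{jk}$, where $V_{jk}$ is the covariation of tokens $j$ and $k$. It records their collisions, which we cannot estimate on an arbitrary graph. Instead we apply Theorem~\ref{thm:holder} to a random set of tokens. This bounds the variance of any sum over pairs in terms of its row sums and its entries. Both are then controlled by the pathwise matrix inequality $0\preceq V\preceq4\diag(V)$. See Appendix~\ref{app:clt}.
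\end{proof}

When all moments of $\sqrt n\,F_j$ are bounded, the error is $O(n^{-1/2+\epsilon})$ for each $\epsilon>0$. Up to $\epsilon$, this is the rate for independent summands.

\begin{cor}[Lindeberg's theorem]\label{cor:lindeberg}
Take any sequence of graphs, schedules, horizons and centered functions with $\sum_j\bbE F_j^2\le1$. Suppose that $\sum_j\bbE[F_j^2\,\mathbb I_{\{|F_j|>\epsilon\}}]\to0$ for each $\epsilon>0$, and that $\Var Y\to s^2$. Then $Y$ converges in law to $sG$.
\end{cor}

\begin{remark}
The dependence survives in the limit, but only through the variance. For example, $Y$ is constant if $F_j=g(X_j(T))$ with a common function $g$. In the special case of counting marked particles, the theorem of \citep{liggett} also handles variances much smaller than $\sum_j\Var F_j$, which Corollary~\ref{cor:lindeberg} does not resolve.
\end{remark}

\subsection{Asynchronous Setting}
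\label{sec:async}

Now each edge carries an independent Poisson clock, and its endpoints swap when it rings. Equal rates give the time model of \citep{colin16}. Trajectories are right-continuous paths on a real interval $[0,T]$. The asynchronous algorithm of \citep{colin16} evaluates a gradient exactly when a token arrives at a node. Its weighted sum of gradients at a fixed $\theta$ is thus again of the form \eqref{eq:Y}.

In this model a token that stays put learns nothing about other edges, and we gain a factor of two.

\begin{theorem}\label{thm:async}
Under Poisson clocks with arbitrary positive rates, Theorem~\ref{thm:holder} holds for integrable functions with $1/2$ in place of $1/4$. In particular, for all measurable $g_j\ge0$ with finite second moments,
\[
\bbE\prod_jg_j(X_j)\le\prod_j\big(\bbE\,g_j(X_j)^2\big)^{1/2}.
\]
The exponent $2$ cannot be lowered for any graph or any $T>0$. Corollary~\ref{cor:transfer} holds with $2$ in place of $4$, and Theorem~\ref{thm:clt} and Corollary~\ref{cor:lindeberg} hold as stated.
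\end{theorem}

The proof is in Appendix~\ref{app:async}. Taking functions of $X_j(T)$ and letting $T\to\infty$ recovers \eqref{eq:cll}.

\section{Applications}
\label{sec:appl}

We return to one uniform edge per iteration. The results of this section are proved in Appendix~\ref{app:appl}.

\paragraph{Fluctuations of the Bias}
For $h:[n]^2\to[-1,1]$, let $H_T=\frac1{nT}\sum_{t=1}^T\sum_jh(X_j(t),j)$. With $h(i,j)=f(\theta;x_i,x_j)$, this is the network's running estimate of $\bar f(\theta)$.

\begin{proposition}\label{prop:bias}
Let $Z=\sqrt{n\max(1,T/\tau)}\,(H_T-\bbE H_T)$ and $\sigma^2=\Var Z$. For all $x,\epsilon>0$ and all $\varphi$ as in Theorem~\ref{thm:clt},
\[
\bbP(|Z|\ge x)\le2e^{-cx^2},\qquad|\bbE\varphi(Z)-\bbE\varphi(\sigma G)|\le C_\epsilon\,n^{-1/2+\epsilon}.
\]
\end{proposition}

Both bounds are uniform in $\cG$, $h$ and $T$, including $T\ll\tau$. The normalization cannot be improved in general. Let $n$ be even and $h(i,j)=\phi_is_j$, where the $s_j$ are balanced signs, $W\phi=\lambda_2\phi$ and $\max_i|\phi_i|=1$. Then $\sum_js_j\phi_{X_j(t)}$ is an eigenfunction of the joint chain, with eigenvalue $2\lambda_2-1$ and stationary variance $n\|\phi\|^2/(n-1)$. Hence
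\[
\Var Z\ \xrightarrow[T\to\infty]{}\ \frac{\lambda_2\|\phi\|^2}{(n-1)\,\tau\,(1-\lambda_2)}.
\]
This is of order one for a cosine on the cycle and for a sign vector on the complete graph.

\paragraph{Convergence with High Probability}
In algorithm \eqref{eq:alg} the iterates depend on all tokens at once. The gain of a factor $n$ nevertheless persists.

\begin{theorem}\label{thm:opt}
Suppose that the domain of $\psi$ lies in the ball of radius $D$ about $0$. For all $T\ge1$, $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1n\sum_{k=1}^nR_n(\bar\theta_k(T))-R_n(\theta^*)\le C\,\frac{D^2}{\gamma T}+C\,\gamma L_f^2\,\tau\Big(1+\frac{\log(1/\delta)}n\Big).
\]
For the best $\gamma$, the right-hand side is $2CL_fD\sqrt{\frac\tau T\big(1+\frac{\log(1/\delta)}n\big)}$.
\end{theorem}

\begin{proof}[Sketch of proof]
As in \citep{colin16}, the error splits into an optimization term, a network term and a bias term. For the bias, we freeze the parameter over blocks of about $\tau$ iterations and apply Theorem~\ref{thm:holder} in each block. For the network term, a quadratic potential is too sensitive to a single idle node. We use one that grows like $r\log r$.
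\end{proof}

The rate $L_fD\sqrt{\tau/T}$ therefore holds with probability $1-e^{-n}$. This leaves room for large union bounds. With $\delta=4^{-n}$, all but a fraction $2^{-n}$ of the edge sequences achieve this rate simultaneously for all $2^n$ labelings of an AUC or metric learning problem over a bounded domain. The labels may then be chosen after the communication schedule is known.

\begin{remark}
The factor $n$ is the most one can gain. On the complete graph $\tau\le n$. For $L_f=D=1$, $T\ge Cn$ and a suitable step, Theorem~\ref{thm:opt} says that an error of at least $1/3$ has probability at most $e^{-cT}$. Conversely, let $n\ge4$ be even, let half of the points equal $1$ and half equal $-1$, and constrain $\theta$ to $[-1,1]$. Set $f(\theta;x,x')=\theta/3$ if $x=x'$ and $-\theta$ otherwise, so that $\bar f(\theta)=-\theta/3$. With probability at least $3^{-T}$, no drawn edge joins the two halves. All iterates are then nonpositive and the error is at least $1/3$, for any step size. Averaging over nodes is also necessary, because a given node stays idle with probability $(1-2/n)^T$.
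\end{remark}

\paragraph{Time to Form Every Pair}
Let $T_{\rm all}$ be the first time at which every token has visited every node, so that each term of \eqref{eq:obj} has been available to the network. Let $N(t)=\sum_j\bbP(X_j\text{ has not visited all nodes by time }t)$, a quantity that involves only one walk at a time. Let $S_{(i)}$ be $S$ with row and column $i$ removed, and let $\rho<1$ be the largest spectral radius among these $n$ matrices.

\begin{proposition}\label{prop:cover}
For every $t\ge0$,
\[
1-e^{-N(t)/4}\le\bbP(T_{\rm all}>t)\le N(t)\qquad\text{and}\qquad\frac n4\rho^t\le N(t)\le n^2\rho^t .
\]
Hence, along any sequence of graphs with $n\to\infty$, the ratio $T_{\rm all}\log(1/\rho)/\log n$ lies in $[1-o(1),2+o(1)]$ with probability tending to one.
\end{proposition}

The first pair of bounds also holds for independent walks. The two systems thus have the same tail for $T_{\rm all}$, up to a universal factor, at every time.

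\section{Conclusion}
\label{sec:concl}

Swapping spreads $n$ observations over a network with one extra memory slot per node. We have shown that, for sums of functions of the trajectories, it loses only a constant factor against independent walks and keeps their Gaussian limits, whatever the topology. Our guarantee for the optimization error covers the synchronous algorithm with a constant step and a bounded domain. Its asynchronous counterpart remains open, as do a central limit theorem for the iterates themselves and an optimal Berry--Esseen bound in Theorem~\ref{thm:clt}.

\appendix

\section{Outline of the Supplementary Material}

Appendix~\ref{app:holder} proves the H\"older-type inequality and Appendix~\ref{app:clt} the central limit theorem. Both take place on finite probability spaces. Appendix~\ref{app:async} passes to Poisson clocks. Appendix~\ref{app:appl} treats the three applications.

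\section{The H\"older-Type Inequality}
\label{app:holder}

We begin with one iteration. The proof uses the duality between product inequalities and subadditivity of entropy \citep{cce}. It also uses the device of \citep{crs}, which obtains an entropy inequality by integrating $\chi^2$ inequalities along a segment.

\begin{lemma}\label{lem:step}
Let $\mu$ be a probability on a finite set $\Omega$. Let $A_a\subseteq\Omega$ and $c_a>0$ satisfy $\sum_{a:\,e\in A_a}c_a\le1/2$ for every $e\in\Omega$. If each $g_a\ge0$ is constant on $\Omega\setminus A_a$, then $\bbE_\mu\prod_ag_a^{c_a}\le\prod_a(\bbE_\mu g_a)^{c_a}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $\mu$ and all $g_a$ are positive. Let $\nu$ be the probability proportional to $\mu\prod_ag_a^{c_a}$. Put $\Delta=\nu-\mu$ and $\mu_s=\mu+s\Delta$. The function $s\mapsto\KL(\mu_s\|\mu)$ vanishes at $0$ together with its derivative, so Taylor's formula gives
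\[
\KL(\nu\|\mu)=\int_0^1(1-s)\,Q_s\,ds,\qquad Q_s=\sum_e\frac{\Delta(e)^2}{\mu_s(e)}.
\]
Let $\nu^a,\mu^a$ be obtained by merging $\Omega\setminus A_a$ into one point. The same formula holds for $\KL(\nu^a\|\mu^a)$, with $Q_s$ replaced by
\[
Q^a_s=\sum_{e\in A_a}\frac{\Delta(e)^2}{\mu_s(e)}+\frac{\Delta(A_a)^2}{1-\mu_s(A_a)}.
\]
The last term is absent if $A_a=\Omega$. Since $\Delta$ has total mass zero, Cauchy--Schwarz gives
\[
\Delta(A_a)^2=\Big(\sum_e\Delta(e)\big(\mathbb I_{\{e\in A_a\}}-\mu_s(A_a)\big)\Big)^2\le Q_s\,\mu_s(A_a)\big(1-\mu_s(A_a)\big).
\]
Using the hypothesis on the weights twice,
\[
\sum_ac_aQ_s^a\le\frac12Q_s+Q_s\sum_ac_a\mu_s(A_a)\le Q_s.
\]
Hence $\sum_ac_a\KL(\nu^a\|\mu^a)\le\KL(\nu\|\mu)$. By the definition of $\nu$,
\begin{align*}
\log\bbE_\mu\prod_ag_a^{c_a}&=\sum_ac_a\bbE_\nu\log g_a-\KL(\nu\|\mu)\\
&\le\sum_ac_a\big[\bbE_\nu\log g_a-\KL(\nu^a\|\mu^a)\big].
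\end{align*}
As $g_a$ is a function on the merged space, Jensen's inequality bounds each bracket by $\log\bbE_\mu g_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The position $X_j(t+1)$ is a function of $X_j(t)$ and $e(t+1)$, and the edges after time $t$ are independent of $\cF_t$. Therefore
\begin{equation}\label{eq:auto}
M_a(t):=\bbE[F_a|\cF_t]\ \text{ is a function of }\ (X_j(s))_{j\in I_a,\ s\le t}.
\end{equation}
Condition on $\cF_{t-1}$. Let $A_a$ be the set of edges with an endpoint in $\{X_j(t-1):j\in I_a\}$. If $e(t)\notin A_a$, no token of $I_a$ moves. By \eqref{eq:auto}, $M_a(t)$ is thus a function of $e(t)$ that is constant outside $A_a$. An edge carries two tokens, so $\sum_{a:\,e\in A_a}c_a\le1/2$. Lemma~\ref{lem:step} yields
\[
\bbE\Big[\prod_aM_a(t)^{c_a}\,\Big|\,\cF_{t-1}\Big]\le\prod_aM_a(t-1)^{c_a}.
\]
We conclude by iterating, since $M_a(T)=F_a$ and $M_a(0)=\bbE F_a$.
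\end{proof}

Let $B_a$ be a centered real function of $(X_j)_{j\in I_a}$. Applying Theorem~\ref{thm:holder} to $F_a=\exp(\lambda B_a/c_a)$ and comparing the terms of order $\lambda^2$ at $\lambda=0$ gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_aB_a\Big)\le\sum_a\frac{\Var B_a}{c_a}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Use singletons with weight $1/4$. The functions $e^{\lambda F_j}$ give $\bbE e^{\lambda Y/4}\le\prod_j(\bbE e^{\lambda F_j})^{1/4}$, and Markov's inequality gives the tail bound. The variance bound is \eqref{eq:var}. Indicators of complements give $\bbP(\bigcap_jA_j^c)\le\prod_j(1-\bbP(A_j))^{1/4}\le e^{-N/4}$. The remaining inequality is the union bound.
\end{proof}

\section{The Central Limit Theorem}
\label{app:clt}

The first lemma extends the variance bound from single tokens to pairs.

\begin{lemma}\label{lem:pairs}
For $j\ne k$, let $B_{jk}=B_{kj}$ be a function of $(X_j,X_k)$. Put $B_j=\sum_{k\ne j}B_{jk}$ and $B=\sum_jB_j$. Then
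\[
\Var B\le32\sum_j\Var B_j+128\sum_{j\ne k}\Var B_{jk}.
\]
\end{lemma}

\begin{proof}
We may assume that all $B_{jk}$ are centered. Let $\eta\in\{0,1\}^n$ have independent Bernoulli coordinates of mean $b=1/8$, independent of the schedule, and let $w(\eta)$ be its law. The variable $g_\eta=\sum_{j\ne k}\eta_j\eta_kB_{jk}$ depends only on the tokens in $I_\eta=\{j:\eta_j=1\}$, and $\sum_\eta w(\eta)g_\eta=b^2B$. The weights $c_\eta=2w(\eta)$ satisfy $\sum_{\eta:\,j\in I_\eta}c_\eta=1/4$. So \eqref{eq:var}, applied to the variables $w(\eta)g_\eta$, gives
\[
b^4\,\bbE B^2\le\frac12\,\bbE\sum_\eta w(\eta)g_\eta^2 .
\]
Write $\eta_j=b+\zeta_j$. Then $g_\eta=b^2B+2b\sum_j\zeta_jB_j+2\sum_{j<k}\zeta_j\zeta_kB_{jk}$. These terms are orthogonal under $w$, and $\zeta_j$ has variance at most $b$. Thus
\[
\sum_\eta w(\eta)g_\eta^2\le b^4B^2+4b^3\sum_jB_j^2+2b^2\sum_{j\ne k}B_{jk}^2 .
\]
Combine the two displays, move $\frac12b^4\bbE B^2$ to the left, and divide by $b^4/2$.
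\end{proof}

The second lemma is a form of Lindeberg's replacement argument for martingales; see for instance \citep{bolthausen}. We include its short proof.

\begin{lemma}\label{lem:mart}
Let $\xi(1),\dots,\xi(T)$ be martingale differences with conditional variances $v_t$, and let $\sigma\ge0$. For $\varphi$ as in Theorem~\ref{thm:clt},
\[
\Big|\bbE\varphi\Big(\sum_t\xi(t)\Big)-\bbE\varphi(\sigma G)\Big|\le\frac12\bbE\Big|\sum_tv_t-\sigma^2\Big|+\frac12\sum_t\bbE|\xi(t)|^3 .
\]
\end{lemma}

\begin{proof}
Let $M_t=\sum_{s\le t}\xi(s)$ and $u(x,r)=\bbE\varphi(x+\sqrt r\,G)$. Put $r_t=(\sigma^2-\sum_{s\le t}v_s)_+$ and $w_t=r_{t-1}-r_t\in[0,v_t]$. Both are predictable. Given the past, $u(M_{t-1},r_{t-1})$ is the mean of $u(M_{t-1}+\sqrt{w_t}\,G,r_t)$. Expand $u(\cdot,r_t)$ to second order at $M_{t-1}$. Since $\bbE|G|^3\le2$ and $w_t^{3/2}\le\bbE[|\xi(t)|^3|\cF_{t-1}]$, we get
\[
\big|\bbE[u(M_t,r_t)-u(M_{t-1},r_{t-1})\,|\,\cF_{t-1}]\big|\le\tfrac12(v_t-w_t)+\tfrac12\bbE[|\xi(t)|^3\,|\,\cF_{t-1}].
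\]
Now sum over $t$. We have $u(M_0,r_0)=\bbE\varphi(\sigma G)$ and $\sum_t(v_t-w_t)=(\sum_tv_t-\sigma^2)_+$. Finally, $|u(M_T,r_T)-\varphi(M_T)|\le r_T/2$.
\end{proof}

We also use the lower half of Rosenthal's inequality \citep[Theorem 2.12]{hallheyde}: for martingale differences as above and $p\ge2$,
\begin{equation}\label{eq:ros}
\bbE\Big(\sum_tv_t\Big)^{p/2}+\sum_t\bbE|\xi(t)|^p\le C_p\,\bbE\Big|\sum_t\xi(t)\Big|^p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Taylor's formula at $0$ bounds the left-hand side by $\sigma^2\le4$, so we may assume $m_p\le1$. Define
\[
\xi_j(t)=\bbE[F_j|\cF_t]-\bbE[F_j|\cF_{t-1}],\qquad V_{jk}=\sum_{t=1}^T\bbE[\xi_j(t)\xi_k(t)|\cF_{t-1}].
\]
By \eqref{eq:auto}, $\xi_j(t)$ is a function of $e(t)$ and of the past of token $j$. Hence $V_{jk}$ is a function of $(X_j,X_k)$. The differences $\xi(t)=\sum_j\xi_j(t)$ sum to $Y$. Their conditional variances sum to $\one^\top V\one$, whose mean is $\sigma^2$.

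\emph{One iteration.} Condition on $\cF_{t-1}$, and write $\bbE'$ for the conditional expectation. Let $\xi'_j(t)$ be computed from an independent copy of $e(t)$. At most four tokens touch one of the two edges, and $\xi_j(t)=\xi_j'(t)$ for all the others. For $a\in\bbR^n$, it follows that
\[
\bbE'\Big(\sum_ja_j\xi_j(t)\Big)^2=\frac12\bbE'\Big(\sum_ja_j\big(\xi_j(t)-\xi'_j(t)\big)\Big)^2\le4\sum_ja_j^2\,\bbE'\xi_j(t)^2 .
\]
Summing over $t$ gives $0\preceq V\preceq4\diag(V)$. In the same way, by Jensen's inequality,
\[
\bbE'|\xi(t)|^3\le16\sum_j\bbE'|\xi_j(t)-\xi_j'(t)|^3\le128\sum_j\bbE'|\xi_j(t)|^3 .
\]
With \eqref{eq:ros} for each token, this yields $\sum_t\bbE|\xi(t)|^3\le Cm_3^3$.

\emph{The predictable variation.} Let $U=\max_jV_{jj}$ and $A=\tr V$. The operator norm of $V$ is at most $4U$, and $\one^\top V\one\le4A$. Since $V\succeq0$,
\[
\|V\one\|^2\le16\,UA,\qquad\sum_{j,k}V_{jk}^2\le4\,UA,\qquad\sum_jV_{jj}^2\le UA .
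\]
The squares of the off-diagonal row sums therefore add up to at most $25\,UA$. Apply Lemma~\ref{lem:pairs} to the off-diagonal part and Corollary~\ref{cor:transfer} to the diagonal. We obtain
\[
\Var A\le4\,\bbE[UA],\qquad\Var(\one^\top V\one)\le C\,\bbE[UA].
\]
Write $\|\cdot\|_2$ for the norm in $L^2(\bbP)$. As $\bbE A\le1$, the first bound gives $\|A\|_2^2\le1+4\|U\|_2\|A\|_2$, so $\|A\|_2\le1+4\|U\|_2$. Since $p\ge4$, \eqref{eq:ros} gives
\[
\|U\|_2\le\Big(\sum_j\bbE V_{jj}^{p/2}\Big)^{2/p}\le C_pm_p^2 .
\]
Hence $\bbE|\one^\top V\one-\sigma^2|\le C(\|U\|_2\|A\|_2)^{1/2}\le C_pm_p$. Lemma~\ref{lem:mart} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lindeberg}]
Let $F_j'$ be $F_j\mathbb I_{\{|F_j|\le\epsilon\}}$ minus its mean, and let $Y'=\sum_jF_j'$. By Corollary~\ref{cor:transfer},
\[
\bbE(Y-Y')^2\le4\sum_j\bbE[F_j^2\,\mathbb I_{\{|F_j|>\epsilon\}}]\to0,
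\]
so $\Var Y'\to s^2$. The $F_j'$ are bounded by $2\epsilon$ and their variances sum to at most $1$. For them $m_3^3\le2\epsilon$ and $m_4\le\sqrt{2\epsilon}$. Apply Theorem~\ref{thm:clt} to $Y'$ with multiples of $\cos(ux)$ and $\sin(ux)$, pass to the limit, and let $\epsilon\to0$. The characteristic functions converge as required.
\end{proof}

\section{Poisson Clocks}
\label{app:async}

\begin{proof}[Proof of Theorem~\ref{thm:async}]
Cut $[0,T]$ into $2^N$ equal slots. Define a \emph{sweep process} as follows: in each slot, go through the edges in a fixed order and swap along each one whose clock rang in that slot. This is a general schedule in the sense of Section~\ref{sec:sync}, and each of its steps has two outcomes, one given edge or $\varnothing$.

At such a step, $M_a(t)$ can vary only if $I_a$ contains one of the two tokens on that edge. Under the new hypothesis these sets have total weight at most $1$. The ordinary H\"older inequality then replaces Lemma~\ref{lem:step}, and the proof of Theorem~\ref{thm:holder} gives the claim for the sweep process.

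With probability tending to one as $N\to\infty$, no slot contains two rings. On this event the sweep process agrees with the true process at the ends of all slots. This proves the inequality for functions of the positions at the times $iT/2^M$, for any fixed $M$; such functions take finitely many values.

For a general $F_a$, let $F_a^M$ be its conditional expectation given the positions of the tokens of $I_a$ at those times. Paths are right-continuous, so $F_a^M\to F_a$ almost surely, and in $L^p$ if $F_a\in L^p$. Fatou's lemma gives the inequality for the $F_a$. The same two limits carry \eqref{eq:var} and Theorem~\ref{thm:clt} over to the true process. For the latter, recenter the functions under the sweep process and rescale them by a factor tending to one. The corollaries follow as before.

For optimality, take an edge $\{j,k\}$ with rate $r$. Let $g_j$ indicate that token $j$ is at node $k$ at time $\epsilon$, let $g_k$ indicate the reverse, and let the other functions equal $1$. As $\epsilon\to0$, each of $\bbE g_j$, $\bbE g_k$ and $\bbE g_jg_k$ is equivalent to $r\epsilon$. An inequality with exponent $q$ would give $r\epsilon\le(1+o(1))(r\epsilon)^{2/q}$, which forces $q\ge2$.
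\end{proof}

\section{Proofs for the Applications}
\label{app:appl}

\subsection{Fluctuations of the Bias}
\label{app:blocks}

We use the Poisson equation of the walk, a standard tool in stochastic approximation \citep{bmp}. For $g:[n]\to\bbR$ with zero mean, let $\Gamma g=\sum_{s\ge1}S^sg$. Then $\|\Gamma g\|_\infty\le\tau\|g\|_\infty$ and $S(g+\Gamma g)=\Gamma g$.

For $T\ge\tau$, choose $0=t_0<\dots<t_K=T$ with gaps at most $\lceil\tau\rceil\le2\tau$ and $K\le2T/\tau$. Put
\[
F_{j,q}(g)=\sum_{t_{q-1}<t\le t_q}g(X_j(t))+\Gamma g(X_j(t_q))-\Gamma g(X_j(t_{q-1})).
\]
This is the sum over the block of the martingale differences $(g+\Gamma g)(X_j(t))-\Gamma g(X_j(t-1))$. Therefore
\begin{equation}\label{eq:block}
\bbE[F_{j,q}(g)\,|\,\cF_{t_{q-1}}]=0,\qquad|F_{j,q}(g)|\le4\tau\|g\|_\infty .
\end{equation}
The same holds if $g$ is random and $\cF_{t_{q-1}}$-measurable.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
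Write $Z=n^{-1/2}\sum_j\zeta_j$, where $\zeta_j$ is the centered version of $\sqrt{\max(1,T/\tau)}\,\frac1T\sum_th(X_j(t),j)$. We claim that $\bbE e^{\lambda\zeta_j}\le e^{C\lambda^2}$ for all real $\lambda$.

If $T<\tau$, this holds because $|\zeta_j|\le2$. Otherwise let $g$ be $h(\cdot,j)$ minus its mean. Up to an error of at most $8\tau$, the centered sum $\sum_t(g(X_j(t))-\bbE g(X_j(t)))$ equals $\sum_qF_{j,q}(g)$. By \eqref{eq:block}, this is a martingale with at most $2T/\tau$ increments, each bounded by $8\tau$. Divide by $\sqrt{\tau T}$. Azuma's inequality gives $\zeta_j$ a Gaussian tail with universal constants, which proves the claim.

Corollary~\ref{cor:transfer} now gives the tail bound for $Z$. The claim also gives $m_3^3\le Cn^{-1/2}$ and $m_p\le C_pn^{1/p-1/2}$. Apply Theorem~\ref{thm:clt} to a constant multiple of $Z$, with $p\ge\max(4,1/\epsilon)$.
\end{proof}

\subsection{Convergence of Gossip Dual Averaging}

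Let $\bar z(t)$ and $\bar d(t)$ denote averages over nodes, and let $\omega(t)=\pi_{t-1}(\bar z(t))$. The network term and the bias term are
\[
\mathcal N=\frac1{nT}\sum_{t=1}^T\sum_{k=1}^n\|z_k(t)-\bar z(t)\|,\qquad
\mathcal B=\frac1T\sum_{t=1}^T\big[(\bar f-\hat f_t)(\omega(t))-(\bar f-\hat f_t)(\theta^*)\big].
\]
The next lemma is a pathwise version of the decomposition in \citep{daw,colin16}.

\begin{lemma}\label{lem:decomp}
We have $\|\omega(t+1)-\omega(t)\|\le2\gamma L_f$ for all $t\ge1$, and
\[
\frac1n\sum_kR_n(\bar\theta_k(T))-R_n(\theta^*)\le\frac{D^2}{2\gamma T}+\frac{\gamma L_f^2}2+4\gamma L_f\,\mathcal N+\mathcal B .
\]
\end{lemma}

\begin{proof}
The maps $\prox_{t\gamma\psi}$ and $\mathrm{id}-\prox_{t\gamma\psi}$ are nonexpansive and vanish at $0$. So $\pi_t$ is $\gamma$-Lipschitz. If $\|z\|\le tL_f$, then $s=(z-\pi_t(z)/\gamma)/t$ is a subgradient of $\psi$ at $\pi_t(z)$ with $\|s\|\le L_f$, and $\pi_t(z)=\pi_{t+1}(z+s)$. For $t=0$ take $s=0$. Since $\|z_k(t+1)\|\le tL_f$ for all $k$, this proves the first claim. It also shows that $\psi(\theta_k(t))\le\psi(\omega(t))+L_f\|\theta_k(t)-\omega(t)\|$.

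Let $\Delta_t=\frac1n\sum_k\|\theta_k(t)-\omega(t)\|$, so that $\frac1T\sum_t\Delta_t\le\gamma\mathcal N$. Convexity and the Lipschitz property give
\begin{align*}
\frac1n\sum_kR_n(\theta_k(t))&\le R_n(\omega(t))+2L_f\Delta_t,\\
\hat f_t(\omega(t))-\hat f_t(\theta^*)&\le\bar d(t)^\top(\omega(t)-\theta^*)+2L_f\Delta_t .
\end{align*}
Finally, $\bar z(t+1)=-\sum_{s\le t}\bar d(s)$. The regret bound of regularized dual averaging (\citep{xiao}; see also \citep[Lemma 3]{colin16}) holds for any sequence of vectors and reads
\[
\sum_{t=1}^T\big[\bar d(t)^\top(\omega(t)-\theta^*)+\psi(\omega(t))-\psi(\theta^*)\big]\le\frac{\|\theta^*\|^2}{2\gamma}+\frac\gamma2\sum_{t=1}^T\|\bar d(t)\|^2 .
\]
Add these inequalities and apply Jensen's inequality to $\bar\theta_k(T)$.
\end{proof}

\begin{lemma}\label{lem:B}
If $T\ge\tau$ and $\ell>0$, then with probability at least $1-e^{-\ell}$,
\[
\mathcal B\le8\gamma L_f^2\tau+\frac{8L_fD\tau}T+64L_fD\sqrt{\frac{\tau\ell}{nT}} .
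\]
\end{lemma}

\begin{proof}
Let $g_j^\theta$ be the function $i\mapsto f(\theta^*;x_i,x_j)-f(\theta;x_i,x_j)$ minus its mean over $i$. It is $2L_f$-Lipschitz in $\theta$ for the supremum norm, and bounded by $4L_fD$ for $\theta$ in the domain of $\psi$. We have $nT\mathcal B=\sum_j\sum_tg_j^{\omega(t)}(X_j(t))$.

Use the blocks of Appendix~\ref{app:blocks}, and put $\omega_q=\omega(t_{q-1}+1)$, which is $\cF_{t_{q-1}}$-measurable. Fix a token $j$. By Lemma~\ref{lem:decomp}, replacing $\omega(t)$ by $\omega_q$ on each block changes its sum by at most $4\gamma L_f^2\tau T$. The resulting sum equals
\[
\sum_{q=1}^KF_{j,q}(g_j^{\omega_q})+\Gamma g_j^{\omega_1}(X_j(0))-\Gamma g_j^{\omega_K}(X_j(T))+\sum_{q<K}\Gamma\big(g_j^{\omega_{q+1}}-g_j^{\omega_q}\big)(X_j(t_q)).
\]
The two boundary terms total at most $8L_fD\tau$. The last sum is at most $2L_f\tau\sum_q\|\omega_{q+1}-\omega_q\|\le4\gamma L_f^2\tau T$.

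It remains to bound $M=\sum_q\sum_jF_{j,q}(g_j^{\omega_q})$. Condition on $\cF_{t_{q-1}}$. Up to relabeling, the tokens start a new swap process. Each $F_{j,q}(g_j^{\omega_q})$ is a function of one trajectory, and by \eqref{eq:block} it is centered and bounded by $A=16L_fD\tau$. Theorem~\ref{thm:holder} and Hoeffding's lemma give
\[
\bbE\Big[\exp\Big(\lambda\sum_jF_{j,q}(g_j^{\omega_q})\Big)\,\Big|\,\cF_{t_{q-1}}\Big]\le\big(e^{8\lambda^2A^2}\big)^{n/4}=e^{2n\lambda^2A^2}.
\]
Iterating over blocks and optimizing in $\lambda$, we get $M\le A\sqrt{8nK\ell}$ with probability at least $1-e^{-\ell}$. Use $K\le2T/\tau$ and divide by $nT$.
\end{proof}

In the last lemma we transfer the Poincar\'e inequality through a square-root map, as in Matou\v{s}ek's extrapolation argument \citep{matousek}.

\begin{lemma}\label{lem:N}
For $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\mathcal N\le\frac{384\,L_f}{1-\lambda_2}\Big(1+\frac\ell n\Big).
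\]
\end{lemma}

\begin{proof}
Put $\kappa=1-\lambda_2\le1$ and $a=768L_f/\kappa$. Let $w_k(t)=z_k(t)-\bar z(t)$, $r_t=\sum_k\|w_k(t)\|$ and $P=\sum_{t\le T}r_t=nT\mathcal N$. Define
\[
Q(u,v)=\frac{\|u-v\|^2}{a+\max(\|u\|,\|v\|)},\qquad Q_t=Q(w_i(t),w_j(t))\ \text{ where }e(t)=\{i,j\}.
\]
Note that $0\le Q_t\le2\|z_i(t)-z_j(t)\|\le4L_fT$.

\emph{An upper bound on $\sum_tQ_t$.} Let $\Phi(u)=\int_0^{\|u\|}\log(1+s/a)\,ds$. Then $\|\nabla\Phi(u)\|\le\|u\|/a$. The Hessian has eigenvalues $1/(a+\|u\|)$ and $\log(1+\|u\|/a)/\|u\|$, both at least $1/(a+\|u\|)$. Hence
\[
\Phi(u)+\Phi(v)-2\Phi\Big(\frac{u+v}2\Big)\ge\frac14Q(u,v).
\]
Averaging at iteration $t$ therefore lowers $\sum_k\Phi(w_k)$ by at least $Q_t/4$. The gradient step moves each $w_k$ by at most $2L_f$. By convexity it raises the sum by at most $2L_fr_{t+1}/a$. The sum starts at zero and stays nonnegative, and $r_{T+1}\le2nL_fT$. Thus
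\begin{equation}\label{eq:Qup}
\sum_{t=1}^TQ_t\le\frac{8L_f}a\,(P+2nL_fT).
\end{equation}

\emph{A lower bound on the conditional means.} Let $m(u)=u/\sqrt{a+\|u\|}$. If $\|u\|\ge\|v\|$, then
\[
m(u)-m(v)=\frac{u-v}{\sqrt{a+\|u\|}}-v\Big(\frac1{\sqrt{a+\|v\|}}-\frac1{\sqrt{a+\|u\|}}\Big).
\]
The second term has norm at most $(\|u\|-\|v\|)/(2\sqrt{a+\|u\|})$, which is at most half that of the first. So $\frac14Q(u,v)\le\|m(u)-m(v)\|^2\le\frac94Q(u,v)$. For any vectors $m_k$ and a uniform edge $\{i,j\}$, the definition of $\lambda_2$ gives $\bbE\|m_i-m_j\|^2\ge\frac\kappa n\sum_{k,l}\|m_k-m_l\|^2$. Since $w(t)$ is $\cF_{t-1}$-measurable,
\[
\bbE[Q_t|\cF_{t-1}]\ge\frac\kappa{9n}\sum_{k,l}Q(w_k(t),w_l(t)).
\]
The inequality $x^2/y\ge x/2-y/16$ gives $Q(u,v)\ge\frac12\|u-v\|-\frac1{16}(a+\|u\|+\|v\|)$. Also $\frac1n\sum_{k,l}\|w_k-w_l\|\ge r_t$, because the $w_l$ sum to zero. Hence
\begin{equation}\label{eq:Qlow}
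\bbE[Q_t|\cF_{t-1}]\ge\frac\kappa{24}\,r_t-\frac{\kappa na}{144}.
\end{equation}

\emph{Comparison.} As $e^{-x}\le1-x/2$ on $[0,1]$, the exponential of $\sum_{s\le t}(\frac12\bbE[Q_s|\cF_{s-1}]-Q_s)/(4L_fT)$ is a supermartingale. With probability at least $1-e^{-\ell}$, it follows that
\[
\sum_{t=1}^T\bbE[Q_t|\cF_{t-1}]\le2\sum_{t=1}^TQ_t+8L_fT\ell .
\]
Insert \eqref{eq:Qup} and \eqref{eq:Qlow}, and use $16L_f/a=\kappa/48$. We obtain $\frac\kappa{48}P\le6nL_fT+8L_fT\ell$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take $\ell=\log(2/\delta)$ and $\beta=1+\ell/n$. By Lemma~\ref{lem:B}, with probability at least $1-\delta/2$,
\[
\mathcal B\le8\gamma L_f^2\tau+72L_fD\sqrt{\tau\beta/T}.
\]
For $T<\tau$ this holds surely, since $\mathcal B\le4L_fD$. By Lemma~\ref{lem:N} and $1/(1-\lambda_2)\le2\tau$, we have $\mathcal N\le768L_f\tau\beta$ with probability at least $1-\delta/2$. Insert both bounds in Lemma~\ref{lem:decomp}. To conclude, use $2L_fD\sqrt{\tau\beta/T}\le D^2/(\gamma T)+\gamma L_f^2\tau\beta$ and $\beta\le2(1+\log(1/\delta)/n)$.
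\end{proof}

\subsection{Time to Form Every Pair}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The first pair of bounds is Corollary~\ref{cor:transfer}. The expected number of tokens that have not visited $i$ by time $t$ is $\one^\top S_{(i)}^t\one\le n\rho^t$. Summing over $i$ gives $N(t)\le n^2\rho^t$.

For the lower bound, choose $i$ such that $S_{(i)}$ has spectral radius $\rho$. Let $\phi\ge0$ be a unit Perron eigenvector, extended by $\phi_i=0$, and let $\phi_k$ be its largest entry. The vector $g=\phi_k\one-\phi$ vanishes at $k$. The Rayleigh principle for $S_{(k)}$ gives
\[
(1-\rho)\|g\|^2\le g^\top(I_n-S)g=\phi^\top(I_n-S)\phi=1-\rho .
\]
So $\|g\|\le1$, and $\sqrt n\,\phi_k\le\|g\|+\|\phi\|\le2$. Since $S_{(i)}$ has nonnegative entries,
\[
N(t)\ge\one^\top S_{(i)}^t\one\ge\frac{\phi^\top S_{(i)}^t\phi}{\phi_k^2}\ge\frac n4\,\rho^t .
\]
For the last assertion, take $t$ near $(1-\epsilon)\log n/\log(1/\rho)$ and near $(2+\epsilon)\log n/\log(1/\rho)$. Rounding is harmless because $\rho\ge\max_kS_{kk}\ge1-2/n$.
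\end{proof}

\begin{thebibliography}{99}\small

\bibitem{alon} G.~Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.

\bibitem{alonkozma} G.~Alon and G.~Kozma. Comparing with octopi. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020.

\bibitem{bclm} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011.

\bibitem{bmp} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 1982.

\bibitem{bbl} J.~Borcea, P.~Br\"and\'en and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.

\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 2006.

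\bibitem{bristiel} A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2024.

\bibitem{clr} P.~Caputo, T.~M. Liggett and T.~Richthammer. Proof of Aldous' spectral gap conjecture. \emph{J. Amer. Math. Soc.}, 2010.

\bibitem{cce} E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 2009.

\bibitem{cll} E.~Carlen, E.~H. Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 2006.

\bibitem{crs} M.-D. Choi, M.~B. Ruskai and E.~Seneta. Equivalence of certain entropy contraction coefficients. \emph{Linear Algebra Appl.}, 1994.

\bibitem{colin15} I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on. Extending gossip algorithms to distributed estimation of $U$-statistics. In \emph{NIPS}, 2015.

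\bibitem{colin16} I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on. Gossip dual averaging for decentralized optimization of pairwise functions. In \emph{ICML}, 2016. arXiv:1606.02421.

\bibitem{colin26} I.~Colin, A.~Bellet, S.~Cl\'emen\c{c}on and J.~Salmon. On gossip algorithms for machine learning with pairwise objectives. \emph{Trans. Mach. Learn. Res.}, 2026. arXiv:2603.24128.

\bibitem{dajj} J.~C. Duchi, A.~Agarwal, M.~Johansson and M.~I. Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 2012.

\bibitem{daw} J.~C. Duchi, A.~Agarwal and M.~J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Trans. Automat. Control}, 2012.

\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 1992.

\bibitem{readk} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms}, 2015.

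\bibitem{hallheyde} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{hoeffding} W.~Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 1951.

\bibitem{kotowski} M.~Kotowski and B.~Vir\'ag. Large deviations for the interchange process on the interval and incompressible flows. \emph{Geom. Funct. Anal.}, 2022.

\bibitem{liggett} T.~M. Liggett. Distributional limits for the symmetric exclusion process. \emph{Stochastic Process. Appl.}, 2009.

\bibitem{matousek} J.~Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.}, 1997.

\bibitem{pelckmans} K.~Pelckmans and J.~Suykens. Gossip algorithms for computing $U$-statistics. In \emph{IFAC Workshop on Estimation and Control of Networked Systems}, 2009.

\bibitem{rahman} M.~Rahman and B.~Vir\'ag. Brownian motion as limit of the interchange process. arXiv:1609.07745, 2016.

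\bibitem{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 2010.

\end{thebibliography}
\end{document}
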